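# A Short Proof of Asymptotic Normality for the Nearest-Neighbor Conditional Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Niu and Bhattacharya showed that their studentized $K$-nearest-neighbor statistic for comparing two conditional distributions is asymptotically standard normal under the null hypothesis. We give a short, self-contained proof of this theorem. We cut the covariate space into cells, discard the edges between different cells, and apply Lyapunov's central limit theorem to the independent sums that remain. The argument needs neither Stein's method nor a limit theorem for martingales or quadratic forms. It also weakens the hypotheses: $K=o(n)$ replaces $K=o(n^{1/44})$, and two moments of the kernel replace $4+\delta$. The consistency of the test and the corresponding results for its derandomized version follow from the same lemmas.

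## 1. Introduction

Suppose two responses $X$ and $Y$ are observed together with a covariate $Z$. From independent copies $(X_1,Y_1,Z_1),\dots,(X_n,Y_n,Z_n)$ of this triple, one wishes to test

$$\boldsymbol H_0:\ P_{X|Z}=P_{Y|Z}\quad P_Z\text{-almost surely}. \tag{1.1}$$

Chatterjee, Niu and Bhattacharya [4] proposed a test that sums a kernel discrepancy over the edges of the $K$-nearest-neighbor ($K$-NN) graph of the covariates. Their main theorem [4, Theorem 4.3] states that the studentized sum converges to $N(0,1)$ under $\boldsymbol H_0$. The idea of our proof can be seen in a special case.

**Example 1.1** (Random signs). Let $Z$ be uniform on $[0,1]$, let $X$ be an independent fair coin, and let $Y=1-X$. The statistic is then a normalized sum of products $\varepsilon_u\varepsilon_v$ of independent signs over the $nK$ directed edges. Cut $[0,1]$ into $m$ equal intervals. At most $2K^2$ edges cross each cut. Products from different pairs are uncorrelated, so deleting these edges removes a fraction $O(mK/n)$ of the variance. Given the covariates, what remains is a sum of $m$ independent terms. When $K=o(n)$, we can let $m\to\infty$ while $mK/n\to0$.

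### 1.1. Summary of Results

We carry out this argument for a general kernel and any atomless covariate distribution (Theorem 3.1). The proof has the following features.

- One law of large numbers shows both that the variance is nondegenerate and that the deleted edges are negligible.
- One bound per cell gives both Lyapunov's condition and the consistency of the variance estimate.
- The only results used without proof are textbook facts from measure theory and probability. The three supporting lemmas are classical, and each is proved here in a few lines.

The hypotheses compare as follows.

| | [4, Theorem 4.3] | Theorem 3.1 |
|---|---|---|
| Number of neighbors | $K=o(n^{1/44})$ | $K=o(n)$ |
| Moments of $\mathsf K(X,X)$ and $\mathsf K(Y,Y)$ | $4+\delta$ | $2$ |
| Covariates | interpoint distance has a continuous law | $P_Z$ has no atoms |

Section 4 recovers the other three theorems of [4]. Our argument is qualitative. It does not use or reprove the rate for the variance estimate in [4, Proposition 4.2].

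### 1.2. Related Work

The proof in [4] passes through two propositions and seven lemmas. It uses the dependency-graph bound of Chen and Shao [6], four applications of the Efron–Stein inequality, and nearest-neighbor lemmas of Deb, Ghosal and Sen [8]. The same authors use dependency graphs again for a related test with fixed $K$ [5]. We know of no other proof of the theorem. From [4] we keep the conditioning on the covariates, the orthogonality of the summands, and the tensor-product formula for their variances.

The range $K=o(n)$ is known for some related scalar statistics. Kanekar [10] and Athreya et al. [1] obtain it for two-sample edge counts. The closest result is that of Liu et al. [11, Theorem 3.1 and Proposition 3.1] on studentized sums of products of real residuals. They use a trace condition on the adjacency matrix, and they assume bounded conditional fourth moments and a lower bound on the variance.

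Another natural route is through the limit theorems of Hall [9] and de Jong [7] for degenerate quadratic statistics. These rest on the martingale central limit theorem and require estimates over four-cycles. The variance lower bound and the studentization would still have to be proved. In our argument, the estimates for those two tasks also give normality.

The ingredients we use are not new. Reduction to independent blocks goes back to Bernstein [3]. Spatial partitions appear in nearest-neighbor limit theorems such as [2, 10], where they are combined with dependency graphs. Lemma A.1 and the approximation argument in Lemma A.2 are due to Stone [13]; see also [8]. Inequality (A.5) is a case, with a worse constant, of a martingale inequality found in Rio [12]. Our contribution is the observation that Stone's argument, applied cell by cell, reduces the theorem to independent summands.

## 2. The ECMMD Statistic and Its Studentization

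Let $X$ and $Y$ take values in a Polish space $\mathcal X$. Let $\mathsf K$ be a measurable positive definite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$.

**Assumption 1.** The space $\mathcal H$ is separable, and $\mathsf K$ is characteristic, meaning that distinct distributions have distinct mean embeddings. Also, $\mathbb E[\mathsf K(X,X)^2]+\mathbb E[\mathsf K(Y,Y)^2]<\infty$.

**Assumption 2.** The covariate $Z$ takes values in $\mathbb R^d$, and $P_Z$ has no atoms.

Put $\xi=\mathsf K(X,\cdot)-\mathsf K(Y,\cdot)\in\mathcal H$, and define $\xi_u$ likewise from $(X_u,Y_u)$. Since $\|\mathsf K(x,\cdot)\|^2=\mathsf K(x,x)$, we have $\mathbb E\|\xi\|^4<\infty$. The expected conditional maximum mean discrepancy (ECMMD) is given by

$$\mathrm{ECMMD}^2=\mathbb E\,\big\|\mathbb E[\xi\mid Z]\big\|^2 .$$

Here $\mathbb E[\xi\mid Z]$ is the difference of the mean embeddings of $P_{X|Z}$ and $P_{Y|Z}$. It therefore vanishes almost surely if and only if $\boldsymbol H_0$ holds.

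For $1\le K=K_n<n$, write $u\to v$ if $Z_v$ is one of the $K$ other sample points closest to $Z_u$ in the Euclidean norm $|\cdot|$. Ties may be broken by any measurable rule that uses only the covariates. Set

$$\mathsf H_{uv}=\langle\xi_u,\xi_v\rangle=\mathsf K(X_u,X_v)+\mathsf K(Y_u,Y_v)-\mathsf K(X_u,Y_v)-\mathsf K(X_v,Y_u).$$

The statistic of [4] and its variance estimate are

$$\eta_n=\frac1{\sqrt{nK}}\sum_{u\to v}\mathsf H_{uv},\qquad 
\hat\sigma_n^2=\frac1{nK}\sum_{u\to v}\mathsf H_{uv}^2\,\big(1+\mathbf 1\{v\to u\}\big). \tag{2.1}$$

If $\hat\sigma_n=0$, then $\eta_n=0$, and we set $\eta_n/\hat\sigma_n=0$.

## 3. Asymptotic Null Distribution

Let $\Phi$ denote the standard normal distribution function.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, $\mathbb P(X\ne Y)>0$, and $K=o(n)$. Then, under $\boldsymbol H_0$,*

$$\sup_{z\in\mathbb R}\Big|\,\mathbb P\Big(\frac{\eta_n}{\hat\sigma_n}\le z\Big)-\Phi(z)\Big|\longrightarrow0 .$$

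Appendix A contains the proof, which has four steps.

1. Partition $\mathbb R^d$ into $m$ cells that contribute equally to $\mathbb E\|\xi\|^4$.
2. Show that the total variance stays away from zero, while the variance carried by edges between cells tends to zero.
3. Show that each cell sum has fourth moment $O(m^{-2})$ in the limit.
4. Let $m$ grow slowly and apply Lyapunov's theorem.

**Remark 3.2.** Theorem 3.1 contains [4, Theorem 4.3]. The conditions on $K$ and on the moments are plainly weaker. For the covariates, [4] assumes that $|Z_1-Z_2|$ has a continuous distribution. This implies Assumption 2, because an atom of $P_Z$ would give that distance an atom at zero.

**Remark 3.3.** The condition $K=o(n)$ cannot be dropped. In Example 1.1 with $K=n-1$, the ratio $\eta_n/\hat\sigma_n$ equals $\binom n2^{-1/2}\sum_{u<v}\varepsilon_u\varepsilon_v$, which has the familiar limit $(\chi_1^2-1)/\sqrt2$.

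## 4. Consistency and the Derandomized Test

Fix $\alpha\in(0,1)$ and let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. By Theorem 3.1, rejecting when $|\eta_n|>z_{\alpha/2}\hat\sigma_n$ gives a test of asymptotic level $\alpha$. The next result contains [4, Theorem 3.2 and Corollary 4.4]; see Appendix B.1 for the proof.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $K=o(n)$. Then $\eta_n/\sqrt{nK}\xrightarrow{P}\mathrm{ECMMD}^2$. If $\boldsymbol H_0$ fails, the test rejects with probability tending to one.*

The derandomized test of [4] draws $X_u^{(1)},\dots,X_u^{(M)}$ from $P_{X|Z=Z_u}$ for each $u$. Given the covariates, these draws are independent of one another and of $Y_1,\dots,Y_n$. The test then uses

$$\bar{\mathsf H}_{uv}=\frac1M\sum_{r=1}^M\big\langle\xi_u^{(r)},\xi_v^{(r)}\big\rangle,\qquad \xi_u^{(r)}=\mathsf K(X_u^{(r)},\cdot)-\mathsf K(Y_u,\cdot).$$

**Theorem 4.2.** *For any sequence $M=M_n\ge1$, Theorems 3.1 and 4.1 remain true when $\bar{\mathsf H}_{uv}$ replaces $\mathsf H_{uv}$ in (2.1). The hypotheses then refer to the triple $(X_1^{(1)},Y_1,Z_1)$.*

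This is proved in Appendix B.2 and covers [4, Theorems 5.2 and 5.3]. For the latter, the condition $\mathbb P(X\neq Y)>0$ appears in [4, Lemma D.2]; without it the statistic vanishes identically.

## Appendix A. Proof of Theorem 3.1

Write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation given $Z_1,\dots,Z_n$, and put $\|\cdot\|_p=(\mathbb E_n|\cdot|^p)^{1/p}$. Under $\mathbb P_n$ the graph is fixed and the $\xi_u$ are independent. Under $\boldsymbol H_0$ they are also centered.

For an unordered pair $e=\{u,v\}$ of distinct indices, and a set $F$ of such pairs, define

$$a_e=\mathbf 1\{u\to v\}+\mathbf 1\{v\to u\},\qquad T_e=\frac{a_e\mathsf H_{uv}}{\sqrt{nK}},\qquad S(F)=\sum_{e\in F}T_e,\qquad Q(F)=\sum_{e\in F}T_e^2 .$$

When $F$ contains all pairs, $S(F)=\eta_n$ and $Q(F)=\hat\sigma_n^2$. Note that $a_e\le a_e^2\le2a_e$.

We use three lemmas, proved in Appendices A.1–A.3.

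**Lemma A.1.** *There is a constant $\gamma=\gamma(d)$ such that, almost surely, $\sum_{e\ni u}a_e\le\gamma K$ for every $u$.*

**Lemma A.2.** *Let $g$ be a measurable map from $\mathbb R^d$ to a separable Hilbert space, with $\mathbb E\|g(Z)\|^2<\infty$. If $K=o(n)$, then*

$$\frac1{nK}\sum_{u\to v}\langle g(Z_u),g(Z_v)\rangle\xrightarrow{P}\mathbb E\|g(Z)\|^2 .$$

**Lemma A.3.** *Under $\boldsymbol H_0$, for any set $F$ of pairs determined by the covariates,*

$$\mathbb E_nS(F)=0,\qquad \mathbb E_n[S(F)^2]=\mathbb E_nQ(F),\qquad \|S(F)\|_4^2\le16\sum_{e\in F}\|T_e\|_4^2 .$$

To deduce the theorem, let

$$C(z)=\mathbb E[\xi\otimes\xi\mid Z=z]\in\mathcal H\otimes\mathcal H,\qquad w(z)=\mathbb E\big[\|\xi\|^4\mid Z=z\big].$$

We have $\mathsf H_{uv}^2=\langle\xi_u\otimes\xi_u,\xi_v\otimes\xi_v\rangle$ and $|\mathsf H_{uv}|\le\|\xi_u\|\|\xi_v\|$. Hence, by independence, for $u\ne v$,

$$\mathbb E_n\mathsf H_{uv}^2=\langle C(Z_u),C(Z_v)\rangle,\qquad \mathbb E_n\mathsf H_{uv}^4\le w(Z_u)w(Z_v). \tag{A.1}$$

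By Jensen's inequality, $c:=\mathbb E\|C(Z)\|^2\le\mathbb E\|\xi\|^4<\infty$. A characteristic kernel separates point masses, so $\xi\ne0$ whenever $X\ne Y$. Thus $\mathbb E\operatorname{tr}C(Z)=\mathbb E\|\xi\|^2>0$, and so $c>0$.

**Step 1: The partition.** The measure $\nu(B)=\mathbb E[w(Z)\mathbf 1\{Z\in B\}]$ is finite and atomless. For each $m\ge1$ we can therefore fix a partition of $\mathbb R^d$ into Borel sets $B_1,\dots,B_m$ of equal $\nu$-mass. For $1\le j\le m$, let $F_j$ be the set of pairs with both covariates in $B_j$. Let $F_0$ be the set of remaining pairs. With $S_j=S(F_j)$ and $Q_j=Q(F_j)$,

$$\eta_n=S_0+\sum_{j=1}^mS_j,\qquad \hat\sigma_n^2=Q_0+\sum_{j=1}^mQ_j .$$

The vectors $(S_j,Q_j)$, $1\le j\le m$, involve disjoint sets of observations, so they are independent under $\mathbb P_n$. We keep $m$ fixed until Step 4.

**Step 2: Edges between cells.** For a Borel set $B$, apply Lemma A.2 to $g=C\mathbf 1_B$. By (A.1),

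$$\lambda_n(B):=\frac1{nK}\sum_{u\to v}\mathbb E_n[\mathsf H_{uv}^2]\,\mathbf 1\{Z_u,Z_v\in B\}\xrightarrow{P}\mathbb E\big[\|C(Z)\|^2\mathbf 1\{Z\in B\}\big].$$

The limit is additive in $B$. Since $a_e\le a_e^2\le 2a_e$, it follows that

$$\mathbb E_n\hat\sigma_n^2\ge\lambda_n(\mathbb R^d)\xrightarrow{P}c,\qquad 
\mathbb E_nQ_0\le2\Big(\lambda_n(\mathbb R^d)-\sum_{j=1}^m\lambda_n(B_j)\Big)\xrightarrow{P}0. \tag{A.2}$$

**Step 3: Edges within a cell.** By (A.1), for $e=\{u,v\}$,

$$\|T_e\|_4^2\le\frac{a_e^2\sqrt{w(Z_u)w(Z_v)}}{nK}\le\frac{a_e\,(w(Z_u)+w(Z_v))}{nK}.$$

Lemma A.1 and the law of large numbers now give, for $1\le j\le m$,

$$b_j:=\sum_{e\in F_j}\|T_e\|_4^2\le\frac\gamma n\sum_{u=1}^nw(Z_u)\mathbf 1\{Z_u\in B_j\}\xrightarrow{P}\frac{\gamma\,\nu(\mathbb R^d)}m. \tag{A.3}$$

By Lemma A.3 and the triangle inequality for $\|\cdot\|_2$, respectively,

$$\mathbb E_nS_j^4\le256\,b_j^2,\qquad \mathbb E_nQ_j^2\le b_j^2. \tag{A.4}$$

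**Step 4: Conclusion.** Put $\Delta_{n,m}=\mathbb E_nQ_0+\sum_{j=1}^mb_j^2$. By (A.2) and (A.3), for every $m$,

$$\limsup_{n\to\infty}\mathbb E[\Delta_{n,m}\wedge1]\le\gamma^2\nu(\mathbb R^d)^2/m .$$

Now let $m=m_n$ minimize $\mathbb E[\Delta_{n,m}\wedge1]$ over $1\le m\le n$. Then $\Delta_n:=\Delta_{n,m_n}\xrightarrow{P}0$.

Every subsequence has a further subsequence along which $\Delta_n\to0$ and $\lambda_n(\mathbb R^d)\to c$ almost surely. Work along it, fix a realization of the covariates for which both limits hold, and argue under $\mathbb P_n$. By Lemma A.3 and (A.2),

$$s_n^2:=\sum_{j=1}^m\mathbb E_nS_j^2=\sum_{j=1}^m\mathbb E_nQ_j\ge\lambda_n(\mathbb R^d)-\Delta_n\longrightarrow c>0 .$$

We obtain three limits.

- The independent centered variables $S_1,\dots,S_m$ satisfy Lyapunov's condition, since $s_n^{-4}\sum_{j=1}^m\mathbb E_nS_j^4\le256\Delta_n/s_n^4\to0$ by (A.4). Hence $s_n^{-1}\sum_{j=1}^mS_j$ converges in law to $N(0,1)$.
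- The variable $s_n^{-2}\sum_{j=1}^mQ_j$ has mean $1$. By independence and (A.4), its variance is at most $\Delta_n/s_n^4$. Hence it converges to $1$ in probability.
- Both $S_0/s_n$ and $Q_0/s_n^2$ converge to $0$ in probability, since $\mathbb E_nS_0^2=\mathbb E_nQ_0\le\Delta_n$.

Slutsky's theorem gives $\mathbb P_n(\eta_n/\hat\sigma_n\le z)\to\Phi(z)$ for every $z$. By bounded convergence the same holds for $\mathbb P$. The original subsequence was arbitrary, so the full sequence converges. The convergence is uniform in $z$ because $\Phi$ is continuous. $\square$

### A.1. Proof of Lemma A.1

Cover $\mathbb R^d\setminus\{0\}$ by $N=N(d)$ cones, in each of which any two vectors make an angle less than $\pi/3$. If $x$ and $y$ lie in one cone and $|x|\le|y|$, then

$$|x-y|^2<|x|^2+|y|^2-|x||y|\le|y|^2 .$$

The covariates are almost surely distinct. Suppose there are $K+1$ indices $v$ with $v\to u$ whose vectors $Z_v-Z_u$ lie in one cone. Among these points, take one farthest from $Z_u$. It is strictly closer to each of the other $K$ than to $Z_u$, so it cannot point to $u$, a contradiction. Thus $u$ has in-degree at most $NK$. Its out-degree is $K$, so $\gamma=N+1$ works. $\square$

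### A.2. Proof of Lemma A.2

Define the seminorm

$$\rho_n(g)=\Big(\mathbb E\Big[\frac1{nK}\sum_{u\to v}\|g(Z_u)-g(Z_v)\|^2\Big]\Big)^{1/2}.$$

Every out-degree is $K$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\,\Big|\frac1{nK}\sum_{u\to v}\langle g(Z_u),g(Z_v)\rangle-\frac1n\sum_{u=1}^n\|g(Z_u)\|^2\Big|\le\|g\|_{L^2(P_Z)}\,\rho_n(g).$$

By the law of large numbers, it suffices to show that $\rho_n(g)\to0$.

Let $R_n$ be the distance from $Z_1$ to its $K$-th nearest neighbor. Almost surely, every ball around $Z_1$ has positive $P_Z$-mass, and hence eventually contains more than $K=o(n)$ sample points. So $R_n\to0$ almost surely. For bounded Lipschitz $h$, exchangeability then gives

$$\rho_n(h)^2\le L_h\,\mathbb E[R_n^2\wedge1]\to0,$$

where $L_h$ depends only on $h$.

By Lemma A.1, $\rho_n(g-h)\le\sqrt{2\gamma}\,\|g-h\|_{L^2(P_Z)}$. Therefore

$$\limsup_{n\to\infty}\rho_n(g)\le\sqrt{2\gamma}\,\|g-h\|_{L^2(P_Z)} .$$

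The right side can be made arbitrarily small. Indeed, simple functions are dense in $L^2(P_Z)$, each Borel set is approximated in measure by a closed subset $A$, and $\mathbf 1_A$ is the limit of $(1-t\operatorname{dist}(\cdot,A))_+$ as $t\to\infty$. $\square$

### A.3. Proof of Lemma A.3

If $u\in e$, then $T_e$ has mean zero under $\mathbb P_n$ given $(\xi_v)_{v\ne u}$. For $e\ne e'$, choosing $u\in e\setminus e'$ shows that $\mathbb E_n[T_eT_{e'}]=0$. This proves both identities.

Next, suppose $\mathbb E_n[D\mid A]=0$, and let $x=\|A\|_4$ and $y=\|D\|_4$ be finite. Then $\mathbb E_n[A^3D]=0$. By Hölder's inequality and $4xy^3\le2x^2y^2+2y^4$,

$$\mathbb E_n(A+D)^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2 .$$

By induction, martingale differences $D_1,\dots,D_r$ satisfy

$$\Big\|\sum_iD_i\Big\|_4^2\le4\sum_i\|D_i\|_4^2. \tag{A.5}$$

Write $S(F)=\sum_vD_v$, where $D_v$ is the sum of $T_{\{u,v\}}$ over $u<v$ with $\{u,v\}\in F$. The $D_v$ are martingale differences for the filtration $\sigma(\xi_1,\dots,\xi_v)$. For fixed $v$, the terms of $D_v$ are martingale differences in $u$ for the filtration $\sigma(\xi_v,\xi_1,\dots,\xi_u)$. Applying (A.5) twice gives the inequality. $\square$

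## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Lemmas A.1 and A.2 and formula (A.1) do not use $\boldsymbol H_0$. Lemma A.2 with $g(z)=\mathbb E[\xi\mid Z=z]$ gives $\mathbb E_n\eta_n/\sqrt{nK}\xrightarrow{P}\mathrm{ECMMD}^2$. With $g=C$, it gives $\mathbb E_n\hat\sigma_n^2\le2\lambda_n(\mathbb R^d)=O_P(1)$.

Terms $T_e$ from disjoint pairs are independent under $\mathbb P_n$. By Lemma A.1, each pair with $a_e>0$ meets at most $2\gamma K$ such pairs, itself included. Bounding each of these covariances by $(\mathbb E_nT_e^2+\mathbb E_nT_{e'}^2)/2$, we get

$$\operatorname{Var}\Big(\frac{\eta_n}{\sqrt{nK}}\,\Big|\,Z_1,\dots,Z_n\Big)\le\frac{2\gamma}n\,\mathbb E_n\hat\sigma_n^2\xrightarrow{P}0 .$$

Chebyshev's inequality proves the first claim. If $\boldsymbol H_0$ fails, the limit is positive. Then $\eta_n\to\infty$ in probability while $\hat\sigma_n=O_P(1)$, which proves the second. $\square$

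### B.2. Proof of Theorem 4.2

Attach the tuple $(\xi_u^{(1)},\dots,\xi_u^{(M)})$ to vertex $u$. These tuples are independent under $\mathbb P_n$. Define $\mathsf H_{uv}$, $C$, $w$ and $\lambda_n$ from the first coordinates. Then $\mathbb E_n\bar{\mathsf H}_{uv}=\mathbb E_n\mathsf H_{uv}$, and $\|\bar{\mathsf H}_{uv}\|_p\le\|\mathsf H_{uv}\|_p$ for $p=2,4$. Appendix B.1 therefore applies unchanged, as do the upper bounds in (A.2) and (A.3).

Under $\boldsymbol H_0$, the variable $\bar{\mathsf H}_{uv}$ has mean zero given the tuple at either endpoint. So Lemma A.3 and (A.4) hold with the same proofs. Moreover, $Y_u,X_u^{(1)},\dots,X_u^{(M)}$ are conditionally i.i.d. Hence $\mathbb E_n[\xi_u^{(r)}\otimes\xi_u^{(s)}]$ equals $C(Z_u)$ if $r=s$ and $C(Z_u)/2$ otherwise. Consequently,

$$\mathbb E_n\bar{\mathsf H}_{uv}^2=\frac{M+3}{4M}\,\langle C(Z_u),C(Z_v)\rangle\ge\frac14\,\mathbb E_n\mathsf H_{uv}^2 .$$

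The lower bound in (A.2) thus holds with $\lambda_n(\mathbb R^d)/4$ in place of $\lambda_n(\mathbb R^d)$. Step 4 now applies with $\liminf s_n^2\ge c/4>0$. $\square$
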